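\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Jacobi-type tensor trace maximization]{Counterexamples and convergence theorems for Jacobi-type tensor trace maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we examine the alternating Jacobi-type algorithm of Begovi\'c Kova\v{c} and Perkovi\'c for tensors of order $d\geq3$ and dimension $n$. Their main theorem asserts that its accumulation points are stationary. We show that this is false. Under the row-cyclic strategy, for all $d\geq3$ and $n\geq6$, the gradient can stay bounded away from zero. For $n\geq3$ and $d\geq165$ this happens under every cyclic strategy and on an open set of tensors, from suitable starting points.
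We then prove two replacements for the theorem. The original algorithm converges to a stationary point if, at one accumulation point, no two diagonal entries sum to zero. If its gradient test is replaced by a threshold test, the same rotations converge to a stationary point for every tensor and every starting point, and the convergence is linear for almost every tensor.
\end{abstract}

\maketitle

\section{Introduction}

Bringing a tensor close to diagonal form by orthogonal changes of basis is a standard step in independent component analysis and source separation~\cite{DDV01}. Closeness is usually measured by the sum of the squared diagonal entries~\cite{Be23,LUC18,ULC20}, or by the trace~\cite{MMVL08,BP24}. In the second case, for $\calA\in\R^{n\times\cdots\times n}$ of order $d\geq3$, one maximizes
\begin{equation}\label{problem}
f(U_1,\ldots,U_d)=\tr(\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T)
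\end{equation}
over orthogonal matrices $U_1,\ldots,U_d$.

The algorithm of Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP24} visits the pivot pairs cyclically and applies an optimal plane rotation in one mode at a time. A rotation is skipped if the corresponding derivative is small compared with the partial gradient in that mode. This gradient test goes back to~\cite{IAV13}. The main result, \cite[Theorem~5.3]{BP24}, asserts that all accumulation points are stationary, for any cyclic strategy.

For related methods it is known that the whole sequence of iterates converges. For the sum of squares, Li, Usevich and Comon~\cite{LUC18} prove this for symmetric third-order tensors, and for higher orders after adding a proximal term. The unitary case is treated in~\cite{ULC20} under a regularity assumption at an accumulation point. Sheng, Li and Ni~\cite{SLN23} study gradient-based Jacobi methods on products of unitary groups, and obtain convergence under additional conditions or with a proximal term. The recent paper~\cite{LCDU26} covers an $\ell_1$ objective on a single group, using subgradient-based pivots and a sufficient-ascent estimate.

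One might expect that the theorem of~\cite{BP24} can be strengthened in the same way. We show that it is false as stated. Theorem~\ref{thm:fail} gives a tensor with integer entries, for all $d\geq3$ and $n\geq6$, and a run of the row-cyclic algorithm in which \emph{no} accumulation point is stationary. Nor can the statement be saved by excluding a null set of tensors. By Theorem~\ref{thm:open}, for $n\geq3$ and any cyclic strategy, such runs exist when $d\geq8$, and they exist on an open set of tensors when $d\geq165$. The examples are in the spirit of Powell's example for coordinate descent~\cite{Po73}. Here, however, the objective has to be of the form~\eqref{problem}, and the iterates have to evade the gradient test.

We replace the theorem by two results with a stronger conclusion: the iterates have finite length and converge to a single stationary point. Theorem~\ref{thm:regular} proves this for the unchanged algorithm, also without the gradient test, provided that at one accumulation point no two diagonal entries sum to zero. It is a counterpart of~\cite[Theorem~7.4]{ULC20}. It implies convergence for all tensors with $n=2$, so the bound $n\geq3$ above is sharp. Theorem~\ref{thm:threshold} proves the conclusion for every tensor and every starting point, once the gradient test is replaced by a threshold test. The rotations remain exact maximizers, there is no proximal term, and the convergence is linear for almost every tensor. The new test reads only four entries of the current tensor. This may be useful in practice, since gradient tests dominate the running time of the sum-of-squares implementation in~\cite{HBKI26}.

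Our counterexamples use special starting points, and we do not claim that they occur with positive probability. They do not concern the symmetry-preserving algorithm of~\cite{BP24}. Our convergence theorems do not assert that the limit is a global maximizer.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:algorithms} describes the two algorithms. The counterexamples are constructed in Section~\ref{sec:failure}, and the convergence theorems are proved in Section~\ref{sec:cvg}.

\section{Preliminaries and notation}\label{sec:notation}

Throughout, $d\geq3$ and $n\geq2$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $e_1,\ldots,e_n$ for the standard basis and $O_n$ for the orthogonal group. The manifold $O_n^d$ has dimension $L=dn(n-1)/2$.

The \emph{core tensor} at $\bU=(U_1,\ldots,U_d)\in O_n^d$ is $\calS=\calA\times_1U_1^T\cdots\times_dU_d^T$, that is,
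$$\calS_{i_1\ldots i_d}=\langle\calA,U_1e_{i_1}\otimes\cdots\otimes U_de_{i_d}\rangle .$$
Let $s_p=\calS_{p\ldots p}$, so that $f=s_1+\cdots+s_n$. For $q\neq p$, let $s_p^{l,q}$ be the entry of $\calS$ whose $l$th index is $q$ and whose other indices are $p$. Put
$$a_{pq}=s_p+s_q,\qquad b_{pq}^l=s_p^{l,q}-s_q^{l,p},\qquad \beta(\bU)=\max_{l,\ p<q}|b_{pq}^l|.$$

For $p\neq q$, the plane rotation $R(p,q,\phi)$ maps $e_p$ to $\cos\phi\,e_p+\sin\phi\,e_q$, maps $e_q$ to $-\sin\phi\,e_p+\cos\phi\,e_q$, and fixes the other basis vectors. Write $a=a_{pq}$, $b=b_{pq}^l$ and $\rho=\sqrt{a^2+b^2}$. Replacing $U_l$ by $U_lR(p,q,\phi)$ changes $f$ by $a(\cos\phi-1)+b\sin\phi$. Hence the \emph{optimal angle} $\phi\in(-\pi,\pi]$ and its \emph{gain} $\Delta$ are given by
\begin{equation}\label{angle}
a=\rho\cos\phi,\qquad b=\rho\sin\phi,\qquad \Delta=\rho-a=\rho(1-\cos\phi).
\end{equation}
For $\rho>0$ this is the angle used in~\cite{BP24}. For $\rho=0$ we take $\phi=0$. We have
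\begin{equation}\label{gain}
\rho\leq\sqrt2\|\calA\|,\qquad \frac{2}{\pi^2}\rho\phi^2\leq\Delta\leq\frac12\rho\phi^2,\qquad \Delta\geq\frac12|b||\phi|.
\end{equation}
The first inequality holds because $a$ and $b$ involve four distinct entries of $\calS$. The last one follows from $1-\cos\phi=\sin\phi\tan(\phi/2)$ for $|\phi|<\pi$. A rotation by $\phi$ moves $\bU$ by at most $\sqrt2|\phi|$, and $\calS$ by at most $\|\calA\||\phi|$.

The Riemannian partial gradients are $\nabla_{U_l}f=U_l\Lambda_l$, where $\Lambda_l$ is skew-symmetric and $(\Lambda_l)_{qp}=b_{pq}^l/2$. Thus
\begin{equation}\label{norms}
\frac12\max_{p<q}|b_{pq}^l|\leq\|\Lambda_l\|_2\leq\Big(\frac12\sum_{p<q}(b_{pq}^l)^2\Big)^{1/2},
\end{equation}
and $\bU$ is stationary if and only if $\beta(\bU)=0$. We use no other property of $\|\Lambda_l\|_2$, so the Frobenius norm could be taken in its place.

\section{Two Jacobi-type algorithms for trace maximization}\label{sec:algorithms}

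A \emph{cyclic strategy} is a fixed ordering of the pairs $(p,q)$, $p<q$, repeated indefinitely. The \emph{row-cyclic} strategy is the lexicographic one. The method of~\cite[Algorithm~3.1]{BP24} is the following. There $0<\eta\leq2/n$. We also allow $\eta=0$, which switches the test off.

\begin{Algorithm}[Gradient test]\label{agm:gradient}\leavevmode
\begin{algorithmic}
\State \textbf{Input:} $\calA$, $(U_1,\ldots,U_d)\in O_n^d$, a cyclic strategy, $0\leq\eta\leq2/n$
\Loop
\State Take the next pivot pair $(p,q)$.
\For{$l=1,\ldots,d$}
\If{$|b_{pq}^l|\geq\eta\|\Lambda_l\|_2$ at the current point}
\State $U_l\gets U_lR(p,q,\phi)$, with $\phi$ from~\eqref{angle}
\EndIf
\EndFor
\EndLoop
\end{algorithmic}
\end{Algorithm}

One pass through the inner loop is a \emph{microiteration}, and a cycle consists of $L$ microiterations. We denote by $\bV_t\in O_n^d$ the point after $t$ microiterations, and by $\phi_t$ the angle that leads from $\bV_t$ to $\bV_{t+1}$. It is zero if the rotation is skipped. The values $f(\bV_t)$ increase to a limit $f_*$.

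When $\rho$ is small, Algorithm~\ref{agm:gradient} may accept a large rotation that gains almost nothing, and this rotation can change the gradient in the other modes completely. The next algorithm excludes such steps. It combines the decreasing thresholds of the matrix Jacobi method~\cite{PT57} with a comparison of gain and step length, as in the descent condition of Absil, Mahony and Andrews~\cite{AMA05}. We use the symbols $\bV_t$, $\phi_t$ and $f_*$ for it as well.

\begin{Algorithm}[Threshold test]\label{agm:threshold}\leavevmode
\begin{algorithmic}
\State \textbf{Input:} $\calA$, $(U_1,\ldots,U_d)\in O_n^d$, a cyclic strategy, $\tau=\tau_0>0$
\Loop
\For{each pair $(p,q)$ of the cycle, and $l=1,\ldots,d$}
\State Compute $\phi$ and $\Delta$ from~\eqref{angle}.
\If{$\phi\neq0$ and $\Delta\geq\tau|\phi|$}
\State $U_l\gets U_lR(p,q,\phi)$
\EndIf
\EndFor
\State If this cycle contained no rotation, set $\tau\gets\tau/2$.
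\EndLoop
\end{algorithmic}
\end{Algorithm}

\section{Non-stationary accumulation points of Algorithm~\ref{agm:gradient}}\label{sec:failure}

In both examples each $U_l$ keeps a fixed block structure, with blocks of size one or two. We write $D_l(r)$ for the index set of the block of $U_l$ that contains $r$. Thus $U_le_r$ is supported on $D_l(r)$.

\subsection{Tensors of any order}

Let $n\geq6$ and
\begin{equation}\label{tensorA}
\calA=\sum_{r=1}^ne_r\otimes M_r\otimes e_r^{\otimes(d-3)},
\end{equation}
where the matrices $M_r$ occupy modes $2$ and $3$, $M_r=e_re_r^T$ for $r\geq7$, and
\begin{align*}
M_1&=-e_2e_1^T,& M_4&=-e_4e_2^T,& M_2&=2e_2e_2^T+e_1e_4^T-e_1e_2^T-e_2e_4^T,\\
M_5&=-e_6e_5^T,& M_3&=-e_3e_6^T,& M_6&=2e_6e_6^T+e_5e_3^T-e_5e_6^T-e_6e_3^T.
\end{align*}
In the run constructed below a minus sign circulates among three small diagonal entries. It creates a large derivative wherever it sits, but it always moves on before the corresponding pivot pair is visited.

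\begin{Theorem}\label{thm:fail}
Let $d\geq3$, $n\geq6$, and let $\calA$ be given by~\eqref{tensorA}. There is a starting point such that, for every $0\leq\eta\leq2/n$, Algorithm~\ref{agm:gradient} with the row-cyclic strategy satisfies $\beta(\bV_t)\geq1$ for all $t$. In particular, none of its accumulation points is stationary.
\end{Theorem}

\begin{proof}
Consider the points
\begin{gather*}
U_1=\diag(\epsilon_1,\ldots,\epsilon_n),\qquad U_l=I\quad(l\geq4),\\
U_2=R(2,1,\psi_1)R(6,5,\psi_5),\qquad U_3=R(2,4,\psi_4)R(6,3,\psi_3),
\end{gather*}
where $\epsilon_m=-1$ for one index $m\in\{1,4,5\}$, all other $\epsilon_r$ equal $1$, and the four angles lie in $(0,\delta]$ for a small $\delta>0$. With
$$\Phi(x,y)=2\cos x\cos y+\sin x\sin y-\sin(x+y),$$
the diagonal of the core tensor is
$$s_r=\epsilon_r\sin\psi_r\ \ (r=1,3,4,5),\qquad s_2=\Phi(\psi_1,\psi_4),\qquad s_6=\Phi(\psi_5,\psi_3),$$
and $s_r=1$ for $r\geq7$. Each $M_r$ is supported on $D_2(r)\times D_3(r)$, and $D_2(r)\cap D_3(r)=\{r\}$. Hence $s_p^{l,q}=0$ unless $q\in D_l(p)$. So $\Lambda_l=0$ for $l\neq2,3$, and the only numbers $b_{pq}^l$ that can be nonzero are $b_{12}^2$, $b_{56}^2$, $b_{24}^3$ and $b_{36}^3$. Up to sign, they are the derivatives of $f$ with respect to the four angles. Since $\partial f/\partial\psi_m=-2+O(\delta)$, we have $\beta\geq1$ at all these points if $\delta$ is small. It remains to find a run that stays among them. Only two kinds of rotation can occur.

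\emph{Sign changes.} For small $\delta$ we have $a_{pq}>0$, except possibly when $\{p,q\}=\{m,r\}$ with $r\in\{1,3,4,5\}$. In that case $a_{pq}=\sin\psi_r-\sin\psi_m$. If $\psi_r>\psi_m$, nothing happens. If $\psi_r<\psi_m$, then $a<0$ and $b=0$ in mode $1$, and the test is passed because $\Lambda_1=0$. The rotation by $\pi$ changes the signs of $\epsilon_m$ and $\epsilon_r$, so $r$ becomes the new index $m$. Afterwards $a_{pq}>0$, and the other modes do not move.

\emph{Angle updates.} Call $\psi_1,\psi_4$ partners, and likewise $\psi_5,\psi_3$. Let $r\neq m$ and let $y$ be the partner of $\psi_r$. The terms of $f$ that depend on $\psi_r$ are
$$\sin\psi_r+\Phi(\psi_r,y)=h(y)\cos(\psi_r-T(y)),$$
where $h(y)=2+O(y)$ and
$$T(y)=\arctan\frac{1-\cos y+\sin y}{2\cos y-\sin y}=\frac y2+O(y^2).$$
If the test is passed, $\psi_r$ is replaced by $T(y)$. When $\psi_r=z$ and $y=T(z)$, the derivative with respect to $\psi_r$ has absolute value
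$$G(z)=h(T(z))\sin\big(z-T(T(z))\big)=\tfrac32z+O(z^2).$$
Take $\delta$ so small that on $[0,\delta]$ the function $T$ is strictly increasing, $0.4z\leq T(z)\leq0.6z$ and $1.4z\leq G(z)\leq1.6z$. Choose $x_0=\delta$ and $T(x_0)<y_0<x_0$, and set $x_{j+1}=T(x_j)$, $y_{j+1}=T(y_j)$. Then
\begin{equation}\label{interlace}
x_j>y_j>x_{j+1}>0,\qquad \frac13<\frac{G(y_j)}{G(x_j)}<3,
\end{equation}
because $0.4<y_j/x_j<1$ and $0.4\cdot1.4/1.6>1/3$.

Suppose that a cycle begins with
\begin{equation}\label{state}
m=4,\qquad(\psi_1,\psi_4,\psi_3,\psi_5)=(x_j,x_{j+1},y_{j+1},y_{j+2}).
\end{equation}
We claim that it proceeds as follows.
$$\begin{array}{c|l|l}
\text{pivot pair}&\text{situation}&\text{result}\\ \hline
(1,2)&\text{update in mode }2&\psi_1=x_{j+2}\\
(1,4)&\psi_1=x_{j+2}<x_{j+1}=\psi_4&m=1\\
(1,5)&\psi_5=y_{j+2}<x_{j+2}=\psi_1&m=5\\
(2,4)&\text{update in mode }3&\psi_4=x_{j+3}\\
(3,5)&\psi_3=y_{j+1}>y_{j+2}=\psi_5&\text{no change}\\
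(3,6)&\text{update in mode }3&\psi_3=y_{j+3}\\
(4,5)&\psi_4=x_{j+3}<y_{j+2}=\psi_5&m=4\\
(5,6)&\text{update in mode }2&\psi_5=y_{j+4}
\end{array}$$
The pairs $(1,3)$ and $(3,4)$ do not contain $m$ when they are visited. So at all unlisted pairs $a>0$ and $b=0$, and nothing happens. Note also that $r\neq m$ whenever $\psi_r$ is updated.

We still have to check the test at the four updates. Let $b$ be the derivative being tested and $b'$ the other derivative in the same mode. By~\eqref{norms} and $\eta\leq1/3$, it is enough that $|b|\geq|b'|/3$. At $(1,2)$ we have $\psi_5=T(\psi_3)$, and at $(3,6)$ we have $\psi_4=T(\psi_1)$, so $b'=0$ in both cases. At $(2,4)$ the pair $(|b|,|b'|)$ equals $(G(x_{j+1}),G(y_{j+1}))$, and at $(5,6)$ it equals $(G(y_{j+2}),G(x_{j+2}))$. In these two cases~\eqref{interlace} applies.

Thus the cycle ends in the state~\eqref{state} with $j+2$ in place of $j$. Starting from $j=0$, the theorem follows by induction.
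\end{proof}

The optimal rotation is unique in every microiteration of this run. If $\calA$ is replaced by its core tensor at $\bV_0$, the same behaviour arises from the identity initialization. The gap in~\cite{BP24} lies in Lemma~5.2. Its proof needs the pivot pair to pass the test in a mode with nonzero partial gradient, whereas the pair may pass it only in another mode.

\subsection{An open set of tensors}

The previous example relies on exact zeros in $\calA$ and on rotations by $\pi$. We now show that, for large order and $\eta>0$, neither is essential.

Let $n\geq3$ and $d\geq8$. Fix $0<\eta\leq2/n$ and a cyclic strategy. After interchanging the indices $2$ and $3$ if necessary, $(1,3)$ precedes $(1,2)$ in the cycle. Call the modes $1,2,3,4,d$ \emph{active} and the modes $5,\ldots,d-1$ \emph{passive}. Consider the points
\begin{equation}\label{family}
\begin{gathered}
U_1=R(1,2,x),\qquad U_d=R(1,2,y),\\
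U_{1+j}=R(1,3,z_j)\quad(j=1,2,3),\qquad U_m=I\quad(m\text{ passive}),
\end{gathered}
\end{equation}
with $|z_j|<\pi/2$, and write $w_j=\tan z_j$ and $c=\cos z_1\cos z_2\cos z_3$.

Let $\mu=(-1+\mathrm i\sqrt7)/4$. Then $\mu^2=-(1+\mu)/2$ and $\mu^3=(5-\mathrm i\sqrt7)/16$. For $\alpha=\arg\mu^3$ we have
$$|\mu^3|<0.36,\qquad|\alpha|<0.5,\qquad|\sin\alpha|>0.46.$$
The real linear forms $\lambda_j(\zeta)=\re(\mu^j\zeta)$, $j=1,2,3$, on $\mathbb C$ are pairwise independent. Evaluation on their kernels shows that $\lambda_1\lambda_2$, $\lambda_1\lambda_3$, $\lambda_2\lambda_3$ are independent, so they form a basis of the real quadratic forms on $\mathbb C$. Hence there are functions $E_{jk}(x,y)$, bilinear in $(\cos x,\sin x)$ and $(\cos y,\sin y)$, such that
\begin{equation}\label{drive}
\sum_{j<k}E_{jk}(x,y)\lambda_j(\zeta)\lambda_k(\zeta)=\re(\zeta e^{-\mathrm ix})\re(\zeta e^{-\mathrm iy}).
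\end{equation}

For $\gamma>0$ we define a tensor $\calB$ by requiring that, at all points~\eqref{family},
\begin{equation}\label{tensorB}
\begin{gathered}
s_1=\gamma c\sum_{j<k}E_{jk}(x,y)w_jw_k,\qquad s_3=c\Big(1-\frac12\sum_{j<k}w_jw_k\Big),\\
s_2=0,\qquad s_r=1\quad(r\geq4),\\
s_1^{m,2}=c\sin(x-y-\alpha),\qquad s_1^{m,3}=c\sin(x-y)\quad(m\text{ passive}).
\end{gathered}
\end{equation}
This is possible. The quantity $s_r$ depends only on the entries in the box $D_1(r)\times\cdots\times D_d(r)$. Likewise $s_1^{m,q}$ depends only on the box obtained from that of $s_1$ by replacing its $m$th factor by $\{q\}$. These boxes are disjoint. Each right-hand side is linear in the pair $(\cos,\sin)$ of every angle that moves the relevant column, so it determines the entries in its box. All other entries of $\calB$ are zero.

There are at least three passive modes. So if all passive indices of an entry equal $p$, except that the $m$th equals $q\neq p$, then the entry determines $m$, $p$ and $q$. It follows that in a passive mode
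\begin{equation}\label{passive}
b_{12}^m=c\sin(x-y-\alpha),\qquad b_{13}^m=c\sin(x-y),
\end{equation}
and $b_{pq}^m=0$ for the other pairs. In an active mode $b_{pq}^l=0$ unless $q\in D_l(p)$, so at most one pair has a nonzero derivative.

Let $Y_r$ be the set of multi-indices $(i_1,\ldots,i_d)$ with $i_m=r$ for all passive $m$, and with $i_l\in D_l(r)$ for all but at most one active $l$. Put $Y=Y_1\cup\cdots\cup Y_n$. For any tensor, at the points~\eqref{family}, the numbers $a_{pq}$ and the numbers $b_{pq}^l$ with $l$ active depend only on the entries indexed by $Y$.

\begin{Lemma}\label{lm:spiral}
For sufficiently small $\gamma>0$ there is a point $\bV_0$ of the form~\eqref{family} with the following property. If $\calB'$ agrees with $\calB$ on $Y$ and $\|\calB'-\calB\|<\eta/100$, then Algorithm~\ref{agm:gradient}, applied to $\calB'$ from $\bV_0$, satisfies
\begin{equation}\label{bad}
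\beta(\bV_t)\geq\frac13\quad\text{and}\quad|\phi_t|<\frac\pi2\qquad\text{for all }t.
\end{equation}
\end{Lemma}

\begin{proof}
We first follow the run in which all passive microiterations are omitted. It is the same for $\calB$ and $\calB'$. By~\eqref{norms}, the single nonzero derivative of an active mode always passes the test. All constants in $O(\cdot)$ below are absolute, and angles are compared modulo $2\pi$.

Define $\zeta\in\mathbb C$ by $w_2=\lambda_2(\zeta)$ and $w_3=\lambda_3(\zeta)$, and let $\chi=\arg\zeta$. Start with $w_j=\lambda_j(\gamma)$, $j=1,2,3$, and $x=y=0$. Assume inductively that a cycle begins at a point~\eqref{family} with
\begin{equation}\label{invariant}
0<|\zeta|\leq\gamma,\qquad|w_1|\leq|\zeta|,\qquad|x-\chi|\leq0.1,\qquad|y-\chi|\leq0.1.
\end{equation}
As long as the $w_j$ are $O(\gamma)$, every pair other than $(1,2)$ has $a_{pq}>0$. So only the pairs $(1,3)$ and $(1,2)$ can produce rotations.

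At the pair $(1,3)$ the angles $z_1,z_2,z_3$ are updated in turn. By~\eqref{tensorB}, as a function of $z_j$, the sum $s_1+s_3$ is a positive multiple of $P\cos z_j+Q\sin z_j$, where
$$P=1+O(|\zeta|^2),\qquad Q=-\frac12\sum_{k\neq j}w_k+O(\gamma|\zeta|).$$
The new value of $w_j$ is $Q/P$. Using $\mu^{j+2}=-(\mu^j+\mu^{j+1})/2$ three times, we find that the new values are $w_j'=\lambda_j(\mu^3\zeta)+O(\gamma|\zeta|)$. Hence
$$\zeta'=\mu^3\zeta(1+O(\gamma)),\qquad\chi'=\chi+\alpha+O(\gamma),\qquad w_j'=\lambda_j(\zeta')+O(\gamma|\zeta'|).$$

At the pair $(1,2)$, relation~\eqref{drive} now gives
$$s_1+s_2=\gamma c|\zeta'|^2\big(\cos(x-\chi')\cos(y-\chi')+H(x,y)\big),$$
where $H$ is bilinear in $(\cos x,\sin x)$ and $(\cos y,\sin y)$ with coefficients $O(\gamma)$. By~\eqref{invariant} both cosines exceed $1/2$ for small $\gamma$. So $a_{12}>0$, and it stays positive while this pair is processed. Mode $1$ replaces $x$ by $x'=\chi'+O(\gamma)$, modes $2,3,4$ do not move, and mode $d$ replaces $y$ by $y'=\chi'+O(\gamma)$. For small $\gamma$ this restores~\eqref{invariant}. It also shows that every cycle in fact begins with $x=\chi+O(\gamma)$ and $y=\chi+O(\gamma)$. All rotations have $a>0$, and hence $|\phi_t|<\pi/2$.

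It remains to show that the algorithm does skip the passive microiterations. Between the updates of $x$ and $y$ we have $x-y=\alpha+O(\gamma)$, and at all other times $x-y=O(\gamma)$. The passive modes lie between modes $1$ and $d$. So they visit the pair $(1,2)$ in the first situation and all other pairs in the second. By~\eqref{passive}, for $\calB$ and small $\gamma$, the derivative being tested is at most $\eta/10$ in absolute value, while $\max(|b_{12}^m|,|b_{13}^m|)\geq0.4$ at all times. Passing to $\calB'$ changes each derivative by less than $\eta/50$. The tested derivative is then below $\eta/6$, while the maximum is at least $1/3$. By~\eqref{norms} the test fails, and~\eqref{bad} follows.
\end{proof}

The passive matrices never move, so their initial values are free parameters. We use them to undo an arbitrary small perturbation of the entries indexed by $Y$.

\begin{Theorem}\label{thm:open}
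Let $n\geq3$, $0<\eta\leq2/n$, and fix any cyclic strategy. Let $\mathcal F$ be the set of tensors for which Algorithm~\ref{agm:gradient} satisfies~\eqref{bad} from some starting point. If $d\geq8$, then $\mathcal F$ is nonempty. If $d\geq165$, then $\mathcal F$ contains a nonempty open subset of $\R^{n\times\cdots\times n}$.
\end{Theorem}

\begin{proof}
The first assertion is Lemma~\ref{lm:spiral} with $\calB'=\calB$. Let $d\geq165$, so that there are at least $160$ passive modes. Call a triple $(m,r,q)$ \emph{admissible} if $m$ is one of the first $80$ passive modes and $r<q$, or one of the next $80$ and $r>q$. For each $r$ there are $80(n-1)$ admissible triples. The five active blocks have at most two elements each, so
$$|Y_r|\leq2^5+5\cdot2^4(n-2)\leq80(n-1).$$
We can therefore assign distinct admissible triples $(m_i,r_i,q_i)$ to the multi-indices $i\in Y$, in such a way that $i\in Y_{r_i}$.

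For $\xi\in\R^Y$ and passive $m$, let $Q_m(\xi)$ be the product, in a fixed order, of the rotations $R(r_i,q_i,\xi_i)$ with $m_i=m$. Put
$$\calA[\xi]=\calA\times_5Q_5(\xi)^T\cdots\times_{d-1}Q_{d-1}(\xi)^T.$$
Let $J(\calA)$ be the Jacobian matrix at $\xi=0$ of the map $\xi\mapsto(\calA[\xi]_j)_{j\in Y}$. It is linear in $\calA$. Write $j[m\to q]$ for the multi-index $j$ with its $m$th index replaced by $q$. Then
$$J(\calA)_{ji}=\begin{cases}
\calA_{j[m_i\to q_i]},&j\in Y_{r_i},\\
-\calA_{j[m_i\to r_i]},&j\in Y_{q_i},\\
0,&\text{otherwise.}
\end{cases}$$

Let $\calC$ have the entry $1$ at the positions $i[m_i\to q_i]$, $i\in Y$, and zeros elsewhere. It vanishes on $Y$. The passive indices of such a position determine its triple, and hence $i$. So for $\calA=\calC$ the first case gives $1$ if $j=i$ and $0$ otherwise. The second case gives $0$, because $(m_i,q_i,r_i)$ is not admissible. Thus $J(\calC)=I$.

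Consequently $J(\calB+\kappa\calC)=J(\calB)+\kappa I$ is invertible for all but finitely many $\kappa$. Choose such a $\kappa$ with $\|\kappa\calC\|<\eta/100$. By the implicit function theorem, for every $\calA$ close to $\calB+\kappa\calC$ there is a $\xi$ close to $0$ such that $\calB'=\calA[\xi]$ agrees with $\calB$ on $Y$ and $\|\calB'-\calB\|<\eta/100$. Start the algorithm for $\calA$ with $U_m=Q_m(\xi)$ in the passive modes, and with the matrices of $\bV_0$ in the active modes. It produces the same core tensors as the run for $\calB'$ in Lemma~\ref{lm:spiral}. Hence $\calA\in\mathcal F$.
\end{proof}

We have not optimized the number $165$. The two examples leave open whether the statement of~\cite[Theorem~5.3]{BP24} holds when $3\leq n\leq5$ and $d\leq7$.

\section{Convergence proofs}\label{sec:cvg}

We use the gradient inequality of \L ojasiewicz~\cite{Lo65}. If $F$ is real analytic near $x_0\in\R^L$, then there are $C>0$ and $\theta\in[1/2,1)$ such that $|F(x)-F(x_0)|^\theta\leq C\|\nabla F(x)\|$ near $x_0$. By Taylor's formula one can take $\theta=1/2$ if $x_0$ is not stationary, or if the Hessian at $x_0$ is nonsingular.

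We apply this in analytic charts of $O_n^d$, cover the compact level set $f^{-1}(f_*)$ by finitely many of the resulting neighbourhoods, and take the largest exponent. The iterates eventually lie in the union of these neighbourhoods. So for every run of either algorithm there are $C>0$ and $\theta\in[1/2,1)$ with
\begin{equation}\label{loj}
(f_*-f(\bV_t))^\theta\leq C\beta(\bV_t)\qquad\text{for all large }t.
\end{equation}
The rates that we obtain have the usual form (cf.~\cite{AB09}),
\begin{equation}\label{rate}
\|\bV_t-\overline\bV\|=\begin{cases}
O(\omega^t)\ \text{ for some }0<\omega<1,&\theta=1/2,\\
O\big(t^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2,
\end{cases}
\end{equation}
where $\overline\bV$ is the limit. In the first case we say that the convergence is \emph{linear}. The next lemma shows that this case is typical. Hu and Ye~\cite{HY23} used generic nondegeneracy in the same way for an alternating polar decomposition method.

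\begin{Lemma}\label{lm:generic}
For Lebesgue almost every $\calA$, at every stationary point of $f$ the Hessian is nonsingular and $a_{pq}\neq0$ for all $p<q$. For such $\calA$, inequality~\eqref{loj} holds with $\theta=1/2$.
\end{Lemma}

\begin{proof}
Let $\mathbf b\in\R^L$ be the vector of all $b_{pq}^l$, $p<q$. For fixed $\bU$ the map $\calA\mapsto\calS$ is a linear isomorphism. Since $d\geq3$, the components of $\mathbf b$ and any one $a_{pq}$ involve pairwise disjoint sets of entries of $\calS$. So $\mathbf b$ and $(\mathbf b,a_{pq})$ are submersions as functions of $(\calA,\bU)$. By the parametric transversality theorem~\cite[Chapter~2, \S3]{GP74}, for almost every $\calA$, zero is a regular value of all these maps as functions of $\bU$ alone. As $\dim O_n^d=L$, the maps $(\mathbf b,a_{pq})$ then have no zeros, and the derivative of $\mathbf b$ is invertible at the zeros of $\mathbf b$. At such a point this derivative represents the Hessian of $f$.
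\end{proof}

\subsection{Convergence of Algorithm~\ref{agm:gradient}}

Put $\ell_t=|\phi_t|+\cdots+|\phi_{t+L-1}|$. We first show that the gradient cannot be large unless the iterates move.

\begin{Lemma}\label{lm:length}
For $0\leq\eta\leq2/n$, Algorithm~\ref{agm:gradient} satisfies $\beta(\bV_t)\leq6n\|\calA\|\ell_t$ for all $t$.
\end{Lemma}

\begin{proof}
Let $\beta=\beta(\bV_t)$ and $\varepsilon=\sqrt2\|\calA\|\ell_t$. During the microiterations $t,\ldots,t+L-1$ every $b_{pq}^l$ changes by at most $\varepsilon$. One of these microiterations treats a mode and a pair for which $|b_{pq}^l(\bV_t)|=\beta$, and there $|b|\geq\beta-\varepsilon$. If the test is passed, then $|b|=\rho|\sin\phi|\leq\varepsilon$, so $\beta\leq2\varepsilon$. Otherwise~\eqref{norms} gives
$$\beta-\varepsilon\leq\frac2n\|\Lambda_l\|_2\leq\nu(\beta+\varepsilon),\qquad\nu=\sqrt{1-1/n}.$$
Then $\beta\leq\frac{1+\nu}{1-\nu}\varepsilon=n(1+\nu)^2\varepsilon\leq4n\varepsilon$. Since $4\sqrt2<6$, the lemma follows.
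\end{proof}

With this lemma we can run the standard finite-length argument~\cite{AMA05,AB09} over whole cycles.

\begin{Theorem}\label{thm:regular}
Let $0\leq\eta\leq2/n$ and take any cyclic strategy. Suppose that the sequence $(\bV_t)$ of Algorithm~\ref{agm:gradient} has an accumulation point $\overline\bV$ at which $s_p+s_q\neq0$ for all $p<q$. Then $\sum_t|\phi_t|<\infty$, the point $\overline\bV$ is stationary, and $\bV_t\to\overline\bV$ at the rate~\eqref{rate}.
\end{Theorem}

\begin{proof}
Let $g_t=f_*-f(\bV_t)$, which decreases to zero. Choose $r,\sigma>0$ such that all $|a_{pq}|\geq\sigma$ within distance $2r$ of $\overline\bV$. If $\bV_t$ lies in this ball, then~\eqref{gain} gives
\begin{equation}\label{ascent}
\phi_t^2\leq\frac{\pi^2}{2\sigma}(g_t-g_{t+1}).
\end{equation}
For large $t$ such a step has length at most $r/L$. So if $t$ is large and $\|\bV_t-\overline\bV\|\leq r$, then~\eqref{ascent} holds for $L$ consecutive steps, and $\ell_t^2\leq C_1(g_t-g_{t+L})$ by the Cauchy--Schwarz inequality. Lemma~\ref{lm:length} and~\eqref{loj} give $g_t^\theta\leq C_2\ell_t$. Here $C_1,C_2>0$ do not depend on $t$. Hence
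\begin{equation}\label{two}
\ell_tg_t^\theta\leq C_1C_2(g_t-g_{t+L}),\qquad g_t^{2\theta}\leq C_1C_2^2(g_t-g_{t+L}).
\end{equation}
By the concavity of $g\mapsto g^{1-\theta}$, the first inequality implies
\begin{equation}\label{telescope}
\ell_t\leq C_3\big(g_t^{1-\theta}-g_{t+L}^{1-\theta}\big),\qquad C_3=\frac{C_1C_2}{1-\theta}.
\end{equation}
This also holds when $g_t=0$, since then $\ell_t=0$.

Choose a large $t_0$ with $\|\bV_{t_0}-\overline\bV\|+\sqrt2C_3g_{t_0}^{1-\theta}\leq r$. Summing~\eqref{telescope} shows, by induction on $k$, that every $\bV_{t_0+kL}$ is within distance $r$ of $\overline\bV$. Therefore $\sum_{t\geq t_0}|\phi_t|\leq C_3g_{t_0}^{1-\theta}$, and $\bV_t\to\overline\bV$. Since $\ell_t\to0$, Lemma~\ref{lm:length} gives $\beta(\overline\bV)=0$.

Now~\eqref{two} and~\eqref{telescope} hold for all large $t$, so $\|\bV_t-\overline\bV\|\leq\sqrt2C_3g_t^{1-\theta}$. We may assume that all $g_t$ are positive. If $\theta=1/2$, the second inequality in~\eqref{two} shows that $g_t$ decays geometrically. If $\theta>1/2$, it gives, by convexity,
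$$g_{t+L}^{1-2\theta}-g_t^{1-2\theta}\geq\frac{2\theta-1}{C_1C_2^2},$$
so $g_t=O(t^{-1/(2\theta-1)})$. This proves~\eqref{rate}.
\end{proof}

The hypothesis can sometimes be verified after finitely many steps. Let
$$M(\calA)=\max_{\bU\in O_n^d}(s_1+\cdots+s_{n-2})\leq\sqrt{n-2}\,\|\calA\|.$$

\begin{Corollary}\label{cor}
Let $0\leq\eta\leq2/n$. The following hold for Algorithm~\ref{agm:gradient}.
\begin{itemize}
\item[(i)] If $f(\bV_t)>M(\calA)$ for some $t$, the run converges to a stationary point.
\item[(ii)] If $n=2$, every run converges to a stationary point.
\item[(iii)] For almost every $\calA$, every run either converges linearly to a stationary point or has no stationary accumulation point.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Permuting columns shows that any $n-2$ diagonal entries sum to at most $M(\calA)$. So $s_p+s_q\geq f_*-M(\calA)>0$ at every accumulation point.

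(ii) By~\eqref{norms} the test is always passed, and $f=\rho$ after each microiteration. If $\rho>0$ at some step, then (i) applies with $M(\calA)=0$. Otherwise nothing moves and $\beta(\bV_0)=0$.

(iii) Combine Theorem~\ref{thm:regular} with Lemma~\ref{lm:generic}.
\end{proof}

By Theorem~\ref{thm:open}, the second alternative in (iii) cannot be omitted in general.

\subsection{Convergence of Algorithm~\ref{agm:threshold}}

Let $\tau_j=2^{-j}\tau_0$. The cycles performed with $\tau=\tau_j$ form \emph{phase} $j$. If $\calA=0$, no rotation is ever made and all conclusions below are trivial, so we assume $\calA\neq0$.

\begin{Lemma}\label{lm:phase}
Every rotation in phase $j$ gains at least $\sqrt2\tau_j^2/\|\calA\|$. Phase $j$ ends, after at most
$$j+1+\sqrt{2n}\,\|\calA\|^2\tau_j^{-2}$$
cycles counted from the start, at a point $\bW_j$ with $\beta(\bW_j)<2\tau_j$. At $\bW_j$ we have $\Delta<\pi\tau_j$ for every mode and every pair.
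\end{Lemma}

\begin{proof}
An accepted rotation has $\phi\neq0$ and $\tau_j|\phi|\leq\Delta\leq\rho\phi^2/2$. So $|\phi|\geq2\tau_j/\rho$, and $\Delta\geq2\tau_j^2/\rho\geq\sqrt2\tau_j^2/\|\calA\|$ by~\eqref{gain}. Since $|f|\leq\sqrt n\|\calA\|$, phases $0,\ldots,j$ contain at most $\sqrt{2n}\|\calA\|^2\tau_j^{-2}$ rotations. All cycles of a phase except the last contain a rotation, which gives the bound on the number of cycles.

In the last cycle every mode and pair is examined at the same point $\bW_j$. If $\phi=0$, then $b=\Delta=0$. Otherwise $|b||\phi|/2\leq\Delta<\tau_j|\phi|$, which gives the remaining assertions.
\end{proof}

In particular, for $0<\varepsilon<1$, a point with $\beta\leq\varepsilon$ is reached in $O(\varepsilon^{-2})$ cycles. We can now prove convergence with no assumption on the tensor or on the accumulation points.

\begin{Theorem}\label{thm:threshold}
For every tensor of order $d\geq3$, every starting point, every cyclic strategy and every $\tau_0>0$, Algorithm~\ref{agm:threshold} has the following properties.
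\begin{itemize}
\item[(i)] $\sum_t|\phi_t|<\infty$, and $\bV_t$ converges to a point $\overline\bV$ at the rate~\eqref{rate}.
\item[(ii)] No plane rotation in a single mode increases $f$ at $\overline\bV$. That is, $\overline\bV$ is stationary and $s_p+s_q\geq0$ for all $p<q$.
\end{itemize}
For almost every tensor the convergence is linear from every starting point.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lm:phase} and~\eqref{loj}, for large $j$ we have
$$f_*-f(\bW_j)\leq(2C\tau_j)^{1/\theta}.$$
This bounds the total gain of phase $j+1$. Each rotation in that phase gains at least $\tau_{j+1}|\phi_t|$, and also at least $\sqrt2\tau_{j+1}^2/\|\calA\|$. Writing $N_{j+1}$ for the number of cycles in the phase, we get
$$\sum_{t\text{ in phase }j+1}|\phi_t|=O\big(\tau_j^{1/\theta-1}\big),\qquad N_{j+1}\leq1+O\big(\tau_j^{1/\theta-2}\big).$$
Since $1/\theta>1$, the first bounds form a convergent geometric series. So $\sum_t|\phi_t|<\infty$, the iterates converge to a point $\overline\bV$, and
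$$\|\bV_t-\overline\bV\|=O\big(\tau_j^{1/\theta-1}\big)\qquad\text{for }t\text{ in phase }j+1.$$
If $\theta=1/2$, the numbers $N_j$ are bounded, so $t=O(j)$ and the convergence is linear. If $\theta>1/2$, summing the bounds on $N_j$ gives $t=O(\tau_j^{1/\theta-2})$, that is, $\tau_j=O(t^{-\theta/(2\theta-1)})$. This proves~\eqref{rate} and (i).

For each mode and pair, the gain $\Delta=\sqrt{a^2+b^2}-a$ is a continuous nonnegative function of $\bU$. It is smaller than $\pi\tau_j$ at $\bW_j$, so it vanishes at $\overline\bV$. Hence $b=0$ and $a\geq0$ there, which is (ii). The last assertion follows from Lemma~\ref{lm:generic}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA05}
P.-A. Absil, R. Mahony, B. Andrews:
\emph{Convergence of the iterates of descent methods for analytic cost functions}.
SIAM J. Optim. 16(2) (2005) 531--547.

\bibitem{AB09}
H. Attouch, J. Bolte:
\emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}.
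Math. Program. 116 (2009) 5--16.

\bibitem{Be23}
E. Begovi\'c Kova\v{c}:
\emph{Convergence of a Jacobi-type method for the approximate orthogonal tensor diagonalization}.
Calcolo 60(1) (2023), article 3.

\bibitem{BP24}
E. Begovi\'c Kova\v{c}, A. Perkovi\'c:
\emph{Trace maximization algorithm for the approximate tensor diagonalization}.
Linear Multilinear Algebra 72(3) (2024) 429--450. Statements and numbering refer to arXiv:2111.01466.

\bibitem{DDV01}
L. De Lathauwer, B. De Moor, J. Vandewalle:
\emph{Independent component analysis and (simultaneous) third-order tensor diagonalization}.
IEEE Trans. Signal Process. 49 (2001) 2262--2271.

\bibitem{GP74}
V. Guillemin, A. Pollack:
\emph{Differential Topology}.
Prentice-Hall, 1974.

\bibitem{HBKI26}
M. Hellgren, E. Begovi\'c Kova\v{c}, H. O. Karlsson, R. Iakymchuk:
\emph{An HPC approach to accelerate tensor decompositions}.
arXiv:2608.24307 (2026).

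\bibitem{HY23}
S. Hu, K. Ye:
\emph{Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations}.
Math. Program. 199 (2023) 1305--1364.

\bibitem{IAV13}
M. Ishteva, P.-A. Absil, P. Van Dooren:
\emph{Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors}.
SIAM J. Matrix Anal. Appl. 34(2) (2013) 651--672.

\bibitem{LCDU26}
J. Li, Z. Cai, W. Ding, K. Usevich:
\emph{Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors}.
arXiv:2610.16649 (2026).

\bibitem{LUC18}
J. Li, K. Usevich, P. Comon:
\emph{Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization}.
SIAM J. Matrix Anal. Appl. 39(1) (2018) 1--22.

\bibitem{Lo65}
S. \L ojasiewicz:
\emph{Ensembles semi-analytiques}.
Lecture notes, IHES, 1965.

\bibitem{MMVL08}
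C. D. Moravitz Martin, C. F. Van Loan:
\emph{A Jacobi-type method for computing orthogonal tensor decompositions}.
SIAM J. Matrix Anal. Appl. 30(3) (2008) 1219--1232.

\bibitem{PT57}
D. A. Pope, C. Tompkins:
\emph{Maximizing functions of rotations: experiments concerning speed of diagonalization of symmetric matrices using Jacobi's method}.
J. ACM 4 (1957) 459--466.

\bibitem{Po73}
M. J. D. Powell:
\emph{On search directions for minimization algorithms}.
Math. Program. 4 (1973) 193--201.

\bibitem{SLN23}
Z. Sheng, J. Li, Q. Ni:
\emph{Jacobi-type algorithms for homogeneous polynomial optimization on Stiefel manifolds with applications to tensor approximations}.
Math. Comp. 92(343) (2023), doi:10.1090/mcom/3834.

\bibitem{ULC20}
K. Usevich, J. Li, P. Comon:
\emph{Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms}.
SIAM J. Optim. 30(4) (2020) 2998--3028.

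\end{thebibliography}
\end{document}
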